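# Linear Convergence of Alternating Minimization to Global Minimizers of Inequality-Constrained Deep Network Problems, with a Sharp Tolerance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deep learning alternating minimization (DLAM) algorithm of Wang, Yu, Chen and Zhao replaces each activation constraint by a band of half-width $\varepsilon$. Its convergence theorem asserts stationary limit points and an $o(1/k)$ rate. We show that the stationarity claim is false, and that a repaired algorithm satisfies a much stronger statement. Every Lipschitz activation $h$ has an explicit critical tolerance $\varepsilon_*(h)$, which is zero for ReLU. If $\varepsilon>\varepsilon_*(h)$, then for the unregularized square loss and many other losses, the iterates converge linearly to a global minimizer of the relaxed objective. This holds for every dataset, depth, penalty parameter and admissible starting point, without overparameterization or coercivity. If $\varepsilon<\varepsilon_*(h)$ and $h$ is piecewise smooth, a single neuron can have a strict non-global local minimizer that traps the algorithm. For piecewise linear networks with regularized weights and free intercepts, we prove convergence to a stationary point without assuming bounded iterates.

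## 1 Introduction

Stochastic gradient descent trains a network by differentiating through all of its layers. Alternating minimization treats the layer outputs as variables and updates one block at a time. In the DLAM algorithm of Wang et al. [1], the linear layers are enforced by a quadratic penalty, and the equation $a=h(z)$ is relaxed to $|a-h(z)|\le\varepsilon$. Theorem 1 of [1] asserts that the iterates have limit points, that these are stationary for the relaxed objective, and that the squared steps are $o(1/k)$. It also asserts convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property.

That theorem and its successors leave two difficulties. **1. Stationarity is not optimality.** General guarantees concern stationary points, at rates governed by an unknown KL exponent [3, 4]. The global optimality theorem of [5] needs linearly independent inputs. **2. Boundedness is not automatic.** The objective is usually not coercive, because the intercepts, and often the weights, are unpenalized. The multi-coercivity assumed in [1] does not give bounded sublevel sets.

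We address both with one inequality. It bounds the optimality gap by the norm of a subgradient, with a factor that grows only linearly in the variables. The algorithm must be changed first, because DLAM can stop at a nonstationary point (Proposition 1). Our joint version, JDLAM, updates $z$ and $a$ together, uses one step size per sweep, and keeps the output weights away from rank deficiency. The contributions are as follows.

- Above the critical tolerance, unregularized JDLAM converges to a **global minimizer at a linear rate**, for the square, hinge, absolute and Huber losses among others (Theorem 1). The data are arbitrary. The only width condition is that the last hidden layer is at least as wide as the output.
- The critical tolerance is **sharp** for every piecewise $C^2$ Lipschitz activation (Theorem 3).
- For piecewise linear activations with regularized weights and free intercepts, the iterates are **provably bounded** and converge to a stationary point. With a regularizer of size $\omega$, the objective comes within $O(\omega)$ of its global infimum (Theorem 2).

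As in [1], these results concern the relaxed objective. They do not say that the unrelaxed network fits the data; see the remark in Section 4.2.

Section 2 reviews earlier work and Section 3 defines the algorithm. Section 4 contains the convergence results. Section 5 gives examples and counterexamples, and Section 6 concludes.

## 2 Related Work

**Convergence to stationary points:** Zeng et al. [3] prove that block coordinate descent converges to a critical point of a penalized objective. They assume a convergent subsequence, a coercive objective, or coercive regularizers that also cover the intercepts. Xu, Bao and Xing [4] derive rates from the KL exponent. The later version of DLAM [2] states a linear rate under local strong convexity. Stationarity results for unrelaxed or exactly penalized network problems appear in [6, 7, 8], and for general quadratic penalty methods in [9]. None of these identifies the limit as a global minimizer.

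**Convergence to global minima:** Gradient descent finds global minima of sufficiently wide networks [10]. For alternating methods, the closest result we know is Akiyama's [5]. It reaches any prescribed accuracy when the inputs are linearly independent, and treats ReLU by adding skip connections and freezing the output layer. Its objective has no tolerance, so a zero of that objective is an exact fit. Our conclusion is for the objective of [1], but it requires nothing of the data and gives convergence of the iterates.

**Tools:** Our block updates and Properties 1–2 follow the proximal alternating linearized scheme [11], and the rate recursion follows [12]. With coupled constraints, separate block updates are known to lead to Nash points [13]. Weighting a gradient by the norm of the point goes back to Cerami [14] and to the Malgrange condition [15]. The identities behind Property 3 are relatives of the balancedness identities for homogeneous networks [16]. Singular value clipping comes from [17] and is also used in [5]. The new ingredients are the critical tolerance, the global inequality that it yields, and the converse.

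**Table 1: Notation**

| Notation | Description |
|---|---|
| $L,\ N,\ n_l$ | Depth ($L\ge2$), sample size, width of layer $l$ |
| $W_l,\ b_l$ | Weights and intercepts |
| $z_l,\ a_l\in\mathbb R^{n_l\times N}$ | Pre-activations and activations, with input $a_0=x$ |
| $X$ | All variables $(W_l,b_l,z_l)_{l\le L}$ and $(a_l)_{1\le l<L}$ |
| $h_l,\ \varepsilon_l$ | Entrywise activation and its tolerance |
| $R,\ R^*$ | Loss (labels suppressed) and its infimum |
| $\Omega_l$ | Regularizer |
| $\mathbf 1$ | Vector of ones |

Unmarked norms are Euclidean or Frobenius norms.

## 3 The JDLAM Algorithm

Section 3.1 recalls the formulation of [1], and Section 3.2 describes the updates.

### 3.1 Problem Formulation

Put $r_l=z_l-W_la_{l-1}-b_l\mathbf 1^T$. The training problem is the following.

**Problem 1.**
$$\min_X\ R(z_L)+\sum_{l=1}^L\Omega_l(W_l)\quad\text{s.t.}\quad r_l=0\ (l\le L),\qquad a_l=h_l(z_l)\ (l<L).$$

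For $\rho>0$ and $\varepsilon_l>0$, define the penalty and the bands
$$\phi(X)=\frac\rho2\sum_{l=1}^L\|r_l\|^2,\qquad B_l=\{(z,a)\in\mathbb R^2:|a-h_l(z)|\le\varepsilon_l\}.$$

**Problem 2.**
$$\min_X\ F(X)=R(z_L)+\sum_{l=1}^L\Omega_l(W_l)+\phi(X)+\sum_{l=1}^{L-1}\mathbb I\big((z_l,a_l)\in B_l\big).$$

Membership is entrywise, and $\mathbb I$ is $0$ when its condition holds and $+\infty$ otherwise.

### 3.2 The JDLAM Algorithm

Fix a floor $\sigma\ge0$ and set
$$G(X)=F(X)+\mathbb I(W_LW_L^T\succeq\sigma^2I).$$
A point is *admissible* if $G$ is finite there. Any point with $F<\infty$ and $W_L$ of full row rank is admissible for some $\sigma>0$.

Given an admissible $X^0$ and a constant $\nu\ge24$, define
$$s(X)=\sqrt N+\|x\|+\sqrt{F(X^0)/\rho}+\|X\|,\qquad s_k=s(X^k),\qquad \tau_k=\nu\rho s_k^2 .$$
Order the $2L$ blocks as $(W_1,b_1),(z_1,a_1),\dots,(W_L,b_L),z_L$. Then $G=\phi+\sum_iG_i$, where $G_i\ge0$ depends only on block $i$. At the current point $Y$, block $i$ is replaced by any element of
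$$\arg\min_\xi\ G_i(\xi)+\langle\nabla_i\phi(Y),\xi-Y_i\rangle+\frac{\tau_k}2\|\xi-Y_i\|^2.\tag{1}$$

**Algorithm 1** JDLAM

```
Require: an admissible point X^0.
for k = 0, 1, 2, ... do
    Compute τ_k.
    for l = 1 to L do
        Update (W_l, b_l) by (1).
        if l < L then update (z_l, a_l) jointly by (1)
        else update z_L by (1).
    end for
    Call the result X^{k+1}.
end for
```

In the formulas below, $\lambda_l=\rho r_l$ is evaluated at the current point.

**1. Update $(W_l,b_l)$.** Add $\lambda_l\mathbf 1/\tau_k$ to $b_l$, and apply the proximal map to $W_l+\lambda_la_{l-1}^T/\tau_k$. Without regularization, this map is the identity for $l<L$. For $l=L$ it raises singular values below $\sigma$ to $\sigma$.

**2. Update $(z_l,a_l)$.** Project each entry of
$$\big(z_l-\lambda_l/\tau_k,\ \ a_l+W_{l+1}^T\lambda_{l+1}/\tau_k\big)$$
onto $B_l$. This planar projection has a closed form for piecewise linear activations. In general it is a scalar minimization.

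**3. Update $z_L$.** Apply the proximal map of $R/\tau_k$ to $z_L-\lambda_L/\tau_k$.

We write $d_k=\|X^{k+1}-X^k\|$.

## 4 Convergence Analysis

Section 4.1 lists the hypotheses. Section 4.2 states three properties and derives the theorems from them.

### 4.1 Assumptions

**Definition 1 (Stationarity).** The regular subdifferential $\hat\partial G(X)$ consists of all $g$ with
$$G(X')\ge G(X)+\langle g,X'-X\rangle+o(\|X'-X\|).$$
The point $X$ is *stationary* if $0\in\hat\partial G(X)$.

This implies stationarity for the limiting subdifferential used in [1].

**Assumption 1 (Regularity).** $R$ and the $\Omega_l$ are finite, convex and nonnegative. Each $h_l$ is $K$-Lipschitz on $\mathbb R$.

The activations need not be monotone. The next quantity measures how far an activation is from satisfying Euler's identity $h(z)=zh'(z)$, up to shifts and a change of degree.

**Definition 2 (Critical Tolerance).**
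$$\varepsilon_*(h)=\inf_{\alpha\ge0,\ \beta,\delta\in\mathbb R}\ \operatorname*{ess\,sup}_{z\in\mathbb R}\big|h(z)+\delta-(\alpha z+\beta)h'(z)\big|.$$

**Assumption 2 (Supercritical Tolerance).** $\varepsilon_l>\varepsilon_*(h_l)$ for all $l<L$, and $\sigma>0$.

For ReLU and leaky ReLU, every $\varepsilon_l>0$ qualifies. The floor cannot simply be dropped. For ReLU and the loss $\frac12\|z_L-y\|^2$ with $y\ne0$ and $y\mathbf 1=0$, the point with $z_L=y/(1+\rho)$ and all other variables zero is stationary but not optimal.

Under Assumption 2, fix $\alpha_l\ge0$, $\beta_l$, $\delta_l$ and $\gamma_l>0$ such that
$$|h_l(z)+\delta_l-(\alpha_lz+\beta_l)h_l'(z)|\le\varepsilon_l-\gamma_l\quad\text{for almost every }z.\tag{2}$$

**Assumption 3 (Loss Exponent).** There is $\theta\in[1/2,1]$ such that each sublevel set of $R$ has a constant $\kappa$ with
$$(R(z)-R^*)^\theta\le\kappa\|u\|\qquad\text{for all $z$ in that set and all }u\in\partial R(z).$$

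This condition involves the convex loss alone.

- The square, hinge, absolute and Huber losses have $\theta=1/2$, as one checks entry by entry.
- Every coercive convex loss has $\theta=1$, because $R(z)-R^*\le\|u\|\,\|z-z^*\|$ for a minimizer $z^*$.
- Cross entropy has $\theta=1$. A sample with loss $\ell$ contributes a gradient entry of size $1-e^{-\ell}\ge\ell e^{-\ell}$.

### 4.2 Key Convergence Results

Properties 1 and 2 need only Assumption 1. They are proved in Appendices B and C.

**Property 1 (Sufficient Descent).** *For every $k$, we have $d_k\le1$ and*
$$F(X^k)-F(X^{k+1})\ge\tau_kd_k^2/4 .$$

**Property 2 (Subgradient Bound).** *For every $k$, there is $g^{k+1}\in\hat\partial G(X^{k+1})$ with $\|g^{k+1}\|\le2\tau_kd_k$.*

The third property replaces both coercivity and the KL hypothesis on $F$. Take $\kappa$ for the level $F(X^0)$, and set
$$\Gamma=\max_{l<L}\frac{1+\alpha_l+(2|\beta_l|+|\delta_l|)\sqrt{n_l}}{\gamma_l},\qquad \Lambda=1+2K\Gamma+\frac{1+2\Gamma}\sigma,$$
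$$M=\Lambda\Big(\kappa+\frac{F(X^0)^{\theta-1/2}}{\sqrt{2\rho}}\Big),\qquad \tilde\Omega(X)=\sum_{l=1}^L\big(\Omega_l(0)+\Omega_l(2W_l)\big).$$

**Property 3 (Global Gap Bound).** *Under Assumptions 1–3, if $G(X)\le F(X^0)$ and $g\in\hat\partial G(X)$, then*
$$\big(R(z_L)-R^*+\phi(X)\big)^\theta\le M\big(s(X)\|g\|+\tilde\Omega(X)\big).$$

The proof is in Appendix D. For ReLU and the loss $\frac12\|z_L-y\|^2$, one may take $\Gamma=2/\min_l\varepsilon_l$ and $\kappa=1/\sqrt2$. Then $M$ is independent of the depth, the widths and the data.

For $\theta<1$, put
$$\Phi(t)=\frac{32M}{1-\theta}\,t^{1-\theta}+2\sqrt{t/\rho}.$$

**Theorem 1 (Convergence to a Global Minimizer).** *Let Assumptions 1–3 hold, with all $\Omega_l=0$. Take any data, any $\rho>0$ and any admissible $X^0$, and put $e_k=F(X^k)-R^*$.*

*(a) There is $c>0$ with $e_k=O(k^{-c})$. In particular, $F(X^k)\to\inf F=R^*$.*

*(b) If $\theta<1$, then $\sum_kd_k<\infty$ and $X^k$ converges to a global minimizer $X^*$ of Problem 2. With $D=s_0\exp\Phi(e_0)$,*
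$$\|X^k\|\le D,\qquad\|X^k-X^*\|\le D\,\Phi(e_k),\qquad d_k^2\le\frac{e_k}{6\rho}.$$
*For $1/2<\theta<1$, we have $e_k=O(k^{-1/(2\theta-1)})$.*

*(c) If $\theta=1/2$, then for every $k\ge0$,*
$$e_k\le\Big(1+\frac1{16\nu\rho M^2D^4}\Big)^{-k}e_0 .$$
*Hence the values, the steps and the iterates all converge linearly.*

*Proof.* Since $F\ge R^*$, we have $e_k\ge0$. If some $e_k$ vanishes, Property 1 makes the sequence constant from then on. Property 3 gives
$$e_{k+1}^\theta\le Ms_{k+1}\|g^{k+1}\|.\tag{3}$$
By Lemma 3 in Appendix A, (3) implies
$$\frac{d_k}{s_k}\le32M\int_{e_{k+1}}^{e_k}t^{-\theta}dt+\frac{2(\sqrt{e_k}-\sqrt{e_{k+1}})}{\sqrt\rho},\tag{4}$$
$$e_k-e_{k+1}\ge\frac{e_{k+1}^{2\theta}}{16\nu\rho M^2s_k^2s_{k+1}^2}.\tag{5}$$
Moreover $s_{k+1}\le s_k+d_k$, so $\log(s_{k+1}/s_k)\le d_k/s_k$.

Suppose $\theta<1$. The right side of (4) is $\Phi(e_k)-\Phi(e_{k+1})$. Summing gives $s_k\le D$, and then $\sum_{j\ge k}d_j\le D\Phi(e_k)$. Thus the iterates converge.

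Insert $s_k,s_{k+1}\le D$ into (5). For $\theta=1/2$ this gives (c). For $\theta>1/2$, Lemma 4 gives the stated power rate. The function $F$ is continuous on its closed domain, so $F(X^*)=R^*$. The bound on $d_k^2$ follows from Property 1 and $\tau_k\ge24\rho$.

Finally, suppose $\theta=1$ and all $e_k>0$. Summing (4) gives $s_k\le Ce_k^{-32M}$ for a constant $C$. Then (5) yields $e_k-e_{k+1}\ge c'e_{k+1}^{2+128M}$ with $c'>0$, and Lemma 4 proves (a). ∎

**Remark (Scope).** At the limit in (b), the network attains the optimal loss after each hidden activation is perturbed by at most $\varepsilon_l$. On each sample, the output of the unperturbed network differs from that of the perturbed one by at most
$$\sum_{l<L}\varepsilon_l\sqrt{n_l}\,K^{L-1-l}\prod_{j>l}\|W_j^*\|_{\rm op}.$$
This need not be small: the theorem even allows equal inputs with different labels, and large weights then amplify the slack. So Theorem 1 settles the optimization of Problem 2 in this regime, and also shows that a small value of $F$ alone does not certify a solution of Problem 1. The constant $D$ is exponential in $Me_0^{1-\theta}$, so we do not claim a polynomial running time.

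The next theorem treats regularized networks. As in [1], the intercepts are not penalized.

**Theorem 2 (Regularized Networks).** *Let Assumption 1 hold, and take any $\rho>0$ and any admissible $X^0$.*

*(a) Suppose that:*

- *each $h_l$ is piecewise linear with finitely many pieces;*
- *each $\Omega_l$ is coercive and semialgebraic, and $R$ is semialgebraic or real analytic;*
- *there is a subspace $V\subseteq\mathbb R^{n_L}$ such that $R(z+v\mathbf 1^T)=R(z)$ for all $z$ and all $v\in V$, and $b\mapsto R(b\mathbf 1^T)$ is coercive on $V^\perp$.*

*Then, for all $\varepsilon_l>0$ and $\sigma\ge0$, the iterates have finite length and converge to a stationary point of $G$, which equals $F$ when $\sigma=0$. Moreover $d_k^2=O(k^{-1-c})$ for some $c>0$.*

*(b) Suppose instead that Assumptions 2 and 3 hold with $\theta=1/2$, and that $\Omega_l=\omega\bar\Omega_l$ with $\bar\Omega_l$ fixed and $0<\omega\le1$. There are $C<\infty$ and $\varrho<1$, independent of $\omega$, such that*
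$$F(X^k)-\inf F\le C\max\{\omega,\varrho^k\}\quad\text{for all }k.$$

The proof is in Appendix E. The subspace condition holds for the square loss with $V=\{0\}$. It holds for cross entropy with $V=\operatorname{span}(\mathbf 1)$, provided every class occurs.

Some condition of this kind is needed. For the logistic loss with all labels equal, shifting $b_L$ and $z_L$ together decreases $F$ to first order at every point, so no stationary point exists.

## 5 Examples and Counterexamples

This section computes critical tolerances, shows that DLAM needs a repair, and shows that the threshold cannot be lowered.

### 5.1 Critical Tolerances

| Activation | $\varepsilon_*(h)$ |
|---|---|
| ReLU, leaky ReLU, absolute value | $0$ |
| GELU | $1/(e\sqrt{2\pi})$ |
| Softplus | $(\log2)/2$ |
| Sigmoid | $1/2$ |
| Tanh | $1$ |

Optimizing over $\delta$ gives half the oscillation of $\psi=h-(\alpha z+\beta)h'$. The first row follows from $\alpha=1$, $\beta=0$. For sigmoid and tanh, $\psi$ has the same limits at $\pm\infty$ as $h$, so $\alpha=\beta=0$ is optimal.

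For softplus and GELU, boundedness of $\psi$ forces $\alpha=1$. The two limits of $\psi$ then have mean $-\beta/2$. For softplus, $\psi(0)=\log2-\beta/2$. For GELU, the values $\psi(\pm\sqrt2)$ have mean $-2/(e\sqrt{2\pi})-\beta/2$. These facts give the lower bounds.

Both bounds are attained at $\beta=0$. There $\psi$ has range $(0,\log2]$ for softplus, and $\psi=-z^2e^{-z^2/2}/\sqrt{2\pi}$ for GELU.

### 5.2 Separate Updates Can Stall

**Proposition 1.** *For every $\rho,\varepsilon>0$, there is an instance satisfying Assumptions 1–3 of [1] on which the DLAM updates (equations 1–6 of [1]) have a nonstationary fixed point.*

*Proof.* Take $L=2$, all widths equal to one, $N=3$ and $\Omega_l=0$. Let $h(z)=\max(z,0)+2\varepsilon$ and $R(z)=\frac12\|z-y\|^2$. With $q=(-1,2,-1)$, set
$$W_1=W_2=1,\quad b_1=b_2=0,\quad x=z_1=\varepsilon(4,3,6),\quad a_1=\varepsilon(5,6,7),$$
$$z_2=a_1+q/\rho,\qquad y=z_2+q.$$
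The loss is convex and $h$ is monotone. Since $x\ne0$, and $a_1\ge\varepsilon$ throughout the band, $F$ is multi-coercive.

We have $r_1=0$, $\lambda_2=q$ and $\langle q,a_1\rangle=\langle q,\mathbf 1\rangle=0$. So the partial gradients of $R+\phi$ in $W_l$, $b_l$ and $z_l$ all vanish. The negative gradient in $a_1$ is $q$. Since $a_1-h(z_1)=\varepsilon\operatorname{sign}q$, the band blocks each entry of that step. The point is therefore fixed.

However, adding $tq$ to both $z_1$ and $a_1$ is feasible for small $t>0$ and changes $F$ by $-6t+O(t^2)$. Locally $F$ is a smooth function on a convex polyhedron. Hence the point is not stationary, even in the limiting sense. ∎

The gap in [1] is in its Appendix D, which chooses normal vectors for $z_l$ and $a_l$ independently although the constraint couples them. From the same point, JDLAM with $0<\sigma\le1$ converges linearly to $F=0$ by Theorem 1.

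### 5.3 The Threshold Is Sharp

**Theorem 3 (Sharpness).** *Let $h$ be Lipschitz, and $C^2$ outside a finite set. Let $0<\varepsilon<\varepsilon_*(h)$. For every $\rho>0$, $\sigma\ge0$ and $\nu\ge24$, there is an unregularized square-loss instance with scalar inputs and one hidden neuron such that:*

- *$\min F=0$, but $F$ has an admissible strict local minimizer $X^*$ with $F(X^*)>0$;*
- *from every admissible $X^0$ close enough to $X^*$, JDLAM satisfies $F(X^k)\ge F(X^*)$ for all $k$.*

The proof, in Appendix F, builds the dataset from a dual certificate for Definition 2.

## 6 Conclusion

The behavior of the unregularized relaxation in [1] is governed by the number $\varepsilon_*(h)$. Above it, a repaired alternating scheme converges linearly to a global minimizer for losses such as the square loss, on every dataset and at every depth. Below it, spurious local minima occur with one neuron. The same weighted descent argument proves boundedness and convergence for regularized piecewise linear networks with free intercepts. We leave open the boundary case $\varepsilon=\varepsilon_*(h)$, discontinuous activations, and whether $D$ can be made polynomial.

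# Appendix

## A Lemmas for the Proofs

**Lemma 1.** *The components of any $g\in\hat\partial G(X)$ have the form*
$$g_{W_l}=v_l-\lambda_la_{l-1}^T,\qquad g_{b_l}=-\lambda_l\mathbf 1,\qquad g_{z_L}=\lambda_L+u,$$
$$g_{z_l}=\lambda_l+p_l,\qquad g_{a_l}=q_l-W_{l+1}^T\lambda_{l+1}\qquad(l<L).$$
*Here $u\in\partial R(z_L)$, each entry of $(p_l,q_l)$ is a regular normal to $B_l$, and $v_l$ is a regular subgradient of $\Omega_l$ (plus the floor indicator when $l=L$). Conversely, every such vector lies in $\hat\partial G(X)$. Moreover,*
$$\langle v_l,W_l\rangle\le\Omega_l(2W_l)\quad(l\le L),\qquad\langle v_l,W_l\rangle\ge-\Omega_l(0)\quad(l<L).$$

*Proof.* The formulas are the rules for a smooth function plus a separable one [18, 8.8 and 10.5].

The matrix $(1+t)W_l$ remains feasible for $t\ge0$. By convexity, $\langle v_l,W_l\rangle\le\Omega_l(2W_l)-\Omega_l(W_l)$. For $l<L$, the subgradient inequality gives $\langle v_l,W_l\rangle\ge\Omega_l(W_l)-\Omega_l(0)$. Now use $\Omega_l\ge0$. ∎

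**Lemma 2.** *Suppose (2) holds, and drop the index $l$. Every regular normal $(p,q)$ to $B$ at $(z,a)$ satisfies*
$$|p|\le K|q|,\qquad p(\alpha z+\beta)+q(a+\delta)\ge\gamma|q|.$$

*Proof.* Testing vertical displacements shows that $q(a-h(z))=\varepsilon|q|$. The vertical translate of the graph of $h$ through $(z,a)$ lies in $B$, so
$$p(z'-z)+q(h(z')-h(z))\le o(|z'-z|).\tag{6}$$
This gives $|p|\le K|q|$.

Suppose $\alpha z+\beta\ne0$, and take $z'=z-t(\alpha z+\beta)$ with $t\downarrow0$. Average (2) over the interval between $z$ and $z'$. Since $h'$ is bounded,
$$h(z')-h(z)=-t\big(h(z)+\delta+\eta_t+O(t)\big),\qquad|\eta_t|\le\varepsilon-\gamma.$$
Inserting this into (6) yields
$$p(\alpha z+\beta)+q(h(z)+\delta)\ge-(\varepsilon-\gamma)|q|.\tag{7}$$
If $\alpha z+\beta=0$, let the argument in (2) tend to $z$. This gives $|h(z)+\delta|\le\varepsilon-\gamma$, so (7) holds again.

Adding $q(a-h(z))=\varepsilon|q|$ to (7) completes the proof. ∎

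**Lemma 3.** *Let $e_k=F(X^k)-F^*$ for some $F^*\le\inf_kF(X^k)$. If (3) holds at an index $k$, for some $M>0$ and $\theta\in[1/2,1]$, then (4) and (5) hold at that index.*

*Proof.* Property 2 and (3) give $e_{k+1}^\theta\le2Ms_{k+1}\tau_kd_k$. Together with Property 1, this proves (5). Since $s_{k+1}\le s_k+1\le2s_k$, it also gives
$$e_k-e_{k+1}\ge\frac{e_{k+1}^\theta}{16M}\cdot\frac{d_k}{s_k}.$$

If $e_k=0$, then $d_k=0$. If $e_{k+1}\ge e_k/2>0$, then $d_k/s_k\le32M(e_k-e_{k+1})e_k^{-\theta}$, which is at most the first term of (4). If $e_{k+1}<e_k/2$, then
$$d_k/s_k\le d_k\le\sqrt{e_k/(6\rho)}\le2(\sqrt{e_k}-\sqrt{e_{k+1}})/\sqrt\rho.\qquad∎$$

**Lemma 4** (cf. [12]). *If $e_k>0$ and $e_k-e_{k+1}\ge ce_{k+1}^\mu$ for all $k$, with $c>0$ and $\mu>1$, then $e_k=O(k^{-1/(\mu-1)})$.*

*Proof.* Consider the increment $e_{k+1}^{1-\mu}-e_k^{1-\mu}$. It is at least $(\mu-1)c2^{-\mu}$ if $e_{k+1}\ge e_k/2$, and at least $(2^{\mu-1}-1)e_0^{1-\mu}$ otherwise. Sum over $k$. ∎

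## B Proof of Property 1

Let $J$ be the Jacobian of $(r_1,\dots,r_L)$ at $X$, and write $s=s(X)$. With $\Delta a_0=0$,
$$(J\Delta)_l=\Delta z_l-\Delta W_la_{l-1}-W_l\Delta a_{l-1}-\Delta b_l\mathbf 1^T.$$
Different layers involve disjoint components of $\Delta$. By Cauchy–Schwarz,
$$\|J\|_{\rm op}^2\le1+N+\|x\|^2+\|X\|^2\le2s^2.$$
Also $\|r_l\|\le\|X\|(1+s)\le s^2$. The identity
$$\nabla^2\phi[\Delta,\Delta]=\rho\|J\Delta\|^2-2\rho\sum_l\langle r_l,\Delta W_l\Delta a_{l-1}\rangle$$
then gives $\|\nabla^2\phi\|_{\rm op}\le3\rho s^2$. On the closed unit ball $U$ around $X^k$ we have $s\le2s_k$. Hence $\nabla\phi$ is $(\tau_k/2)$-Lipschitz on $U$.

Assume inductively that $F(X^k)\le F(X^0)$, and note that $F(X^0)\le\rho s_k^2\le\tau_k/24$. Let $Y^i$ be the point after $i$ block updates, so that $Y^0=X^k$. Let $\Delta_i$ be the change in block $i$. We show by induction on $i$ that $Y^i\in U$ and
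$$F(Y^i)\le F(X^k)-\frac{\tau_k}4\|Y^i-X^k\|^2.\tag{8}$$

Suppose (8) holds for $i-1$. Since $F\ge0$, we get $\|Y^{i-1}-X^k\|^2\le1/6$. Consequently
$$\|\nabla\phi(Y^{i-1})\|\le2\rho\,s(Y^{i-1})\sqrt{F(X^0)/\rho}\le3\rho s_k^2\le\tau_k/8.$$
Comparing the minimizer in (1) with the old block gives
$$G_i(Y^i_i)+\langle\nabla_i\phi(Y^{i-1}),\Delta_i\rangle+\frac{\tau_k}2\|\Delta_i\|^2\le G_i(Y^{i-1}_i).\tag{9}$$
The right side is at most $\tau_k/24$, and $G_i\ge0$. Thus $\|\Delta_i\|^2\le1/12+\|\Delta_i\|/4$, which forces $\|\Delta_i\|<1/2$. So $Y^i\in U$.

The descent lemma on $U$, combined with (9), gives $F(Y^i)\le F(Y^{i-1})-\tau_k\|\Delta_i\|^2/4$. The block changes are orthogonal, so (8) follows. Taking $i=2L$ proves the property. ∎

## C Proof of Property 2

By optimality in (1), the vectors
$$g_i=\nabla_i\phi(X^{k+1})-\nabla_i\phi(Y^{i-1})-\tau_k\Delta_i$$
form an element $g$ of $\hat\partial G(X^{k+1})$.

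The partial gradient $\nabla_i\phi$ does not depend on blocks beyond $i+2$. So $X^{k+1}$ may be replaced in this formula by $Y^{\min(i+2,2L)}$. With $\Delta_j=0$ for $j>2L$, the Lipschitz bound on $U$ gives
$$\|g_i+\tau_k\Delta_i\|^2\le\frac{\tau_k^2}4\big(\|\Delta_i\|^2+\|\Delta_{i+1}\|^2+\|\Delta_{i+2}\|^2\big).$$
Summing over $i$ yields $\|g\|\le(1+\sqrt3/2)\tau_kd_k\le2\tau_kd_k$. ∎

## D Proof of Property 3

Use the notation of Lemma 1 and write $s=s(X)$. Fix $l<L$, and let $E$ be the $n_l\times N$ matrix of ones. Summing Lemma 2 over the entries of layer $l$ gives
$$\gamma_l\|q_l\|\le\alpha_l\langle p_l,z_l\rangle+\beta_l\langle p_l,E\rangle+\langle q_l,a_l\rangle+\delta_l\langle q_l,E\rangle.\tag{10}$$
Lemma 1 and $z_l=r_l+W_la_{l-1}+b_l\mathbf 1^T$ give four identities:
$$\begin{aligned}
\langle p_l,z_l\rangle&=\langle g_{z_l},z_l\rangle+\langle g_{W_l},W_l\rangle+\langle g_{b_l},b_l\rangle-\rho\|r_l\|^2-\langle v_l,W_l\rangle,\\
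\langle q_l,a_l\rangle&=\langle g_{a_l},a_l\rangle-\langle g_{W_{l+1}},W_{l+1}\rangle+\langle v_{l+1},W_{l+1}\rangle,\\
\langle p_l,E\rangle&=\langle g_{z_l},E\rangle+\langle g_{b_l},\mathbf 1\rangle,\\
\langle q_l,E\rangle&=\langle g_{a_l},E\rangle-\langle g_{b_{l+1}},W_{l+1}\mathbf 1\rangle.
\end{aligned}$$
Let $g^{(l)}$ collect the components of $g$ for $W_l,b_l,z_l,a_l,W_{l+1},b_{l+1}$. Then
$$\langle p_l,z_l\rangle\le s\|g^{(l)}\|+\Omega_l(0),\qquad\langle q_l,a_l\rangle\le s\|g^{(l)}\|+\Omega_{l+1}(2W_{l+1}),$$
$$|\langle p_l,E\rangle|\le2\sqrt{n_l}\,s\|g^{(l)}\|,\qquad|\langle q_l,E\rangle|\le\sqrt{n_l}\,s\|g^{(l)}\|.$$
Because $\alpha_l\ge0$, (10) yields
$$\|q_l\|\le\Gamma\big(s\|g^{(l)}\|+\Omega_l(0)+\Omega_{l+1}(2W_{l+1})\big).$$

Put $T=s\|g\|+\tilde\Omega(X)$. Since $\sum_l\|g^{(l)}\|^2\le2\|g\|^2$, we obtain $\|(q_l)_{l<L}\|\le2\Gamma T$.

For the hidden layers, $\lambda_l=g_{z_l}-p_l$ and $|p_l|\le K|q_l|$ entrywise. Hence
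$$\|(\lambda_l)_{l<L}\|\le(1+2K\Gamma)T.$$
For the output layer, the floor gives
$$\sigma\|\lambda_L\|\le\|W_L^T\lambda_L\|=\|q_{L-1}-g_{a_{L-1}}\|\le(1+2\Gamma)T.$$
Therefore $\|(\lambda_l)_{l\le L}\|\le\Lambda T$ and $\|u\|=\|g_{z_L}-\lambda_L\|\le\Lambda T$.

Finally, $\phi=\sum_l\|\lambda_l\|^2/(2\rho)$ and $\phi\le F(X^0)$. By Assumption 3 and the subadditivity of $t^\theta$,
$$(R(z_L)-R^*+\phi)^\theta\le\kappa\|u\|+F(X^0)^{\theta-1/2}\sqrt\phi\le MT.\qquad∎$$

## E Proof of Theorem 2

**Part (a).** We map the sublevel set $\{G\le F(X^0)\}$ into a bounded set without changing the objective.

On this sublevel set, all $W_l$ and $r_l$ are bounded. Intercepts cancel in differences between columns. By induction on $l$, using the band constraints and the Lipschitz property, differences between columns of $z_l$ and of $a_l$ are uniformly bounded.

Choose $T_0>0$ so that all breakpoints lie in $(-T_0,T_0)$. For each row of a hidden $z_l$, define a shift:

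- if all entries exceed $T_0$, take the row minimum minus $T_0$;
- if all entries are below $-T_0$, take the row maximum plus $T_0$;
- otherwise take zero.

Collect these shifts in a vector $\zeta_l$. Let $\chi_l$ be obtained by multiplying each shift by the slope of $h_l$ on the corresponding outer piece, and put $\chi_0=0$. Then $\|\chi_l\|\le K\|X\|$. Let $\zeta_L$ be the orthogonal projection onto $V$ of the mean column of $z_L$.

Define $\hat X$ by keeping the weights and setting
$$\hat z_l=z_l-\zeta_l\mathbf 1^T,\qquad\hat a_l=a_l-\chi_l\mathbf 1^T,\qquad\hat b_l=b_l-\zeta_l+W_l\chi_{l-1}.$$
The residuals, the differences $a_l-h_l(z_l)$ and the loss are unchanged. Thus $G(\hat X)=G(X)$.

The hidden $\hat z_l$ and $\hat a_l$ are uniformly bounded. Write $\hat z_L=\tilde z+m\mathbf 1^T$, where $\tilde z$ is bounded and $m\in V^\perp$. Convexity gives
$$R(m\mathbf 1^T/2)\le\tfrac12R(\hat z_L)+\tfrac12R(-\tilde z),$$
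so $m$ is bounded. The definition of $r_l$ then bounds $\hat b_l$. Hence $\hat X$ ranges over a bounded set.

The shifts preserve $\partial R$ and the regular normal cones of the bands. Given $g\in\hat\partial G(X)$, replace each $g_{W_l}$ by $g_{W_l}-g_{b_l}\chi_{l-1}^T$. By Lemma 1, the result $\hat g$ lies in $\hat\partial G(\hat X)$, and
$$\|\hat g\|\le(1+K)\,s(X)\|g\|.\tag{11}$$

We now use the Łojasiewicz inequality [19, Theorem 3.1]. Let a subanalytic function $G$ have a closed domain and be continuous on it. Then each point $\bar X$ of the domain has a neighborhood, an exponent $\theta\in[0,1)$ and a constant $C$ such that
$$|G(X)-G(\bar X)|^\theta\le C\|g\|$$
for all $X$ in the neighborhood and all limiting subgradients $g$ at $X$, with the convention $0^0=0$. (At noncritical $\bar X$ this is immediate.) Our $G$ meets these hypotheses.

Let $F^*=\lim_kF(X^k)$ and $e_k=F(X^k)-F^*$. The cluster points of $\hat X^k$ form a compact set on which $G=F^*$. Cover it by finitely many such neighborhoods. With (11), this gives (3) for all large $k$, with some new constants $M$ and $\theta\in(1/2,1)$.

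The argument of Theorem 1(b) now applies from that index on. It gives boundedness, finite length and
$$d_k^2\le e_k/(6\rho)=O(k^{-1/(2\theta-1)}).$$

Let $X^*$ be the limit. Then $\tau_k$ also converges. Passing to the limit in the minimality inequality for (1) shows that each block $X_i^*$ minimizes (1) at $Y=X^*$. Hence $0\in\hat\partial G(X^*)$.

**Part (b).** Put $e_k=F(X^k)-R^*$, so that $F(X^k)-\inf F\le e_k$. The numbers $e_0$ and $s_0$ are largest at $\omega=1$. Compute $M$ for $\omega=1$, and compute $D$ for $\omega=1$ with $2M$ in place of $M$.

On $\{\|X\|\le D+1\}$, both $\sum_l\Omega_l(W_l)$ and $\tilde\Omega(X)$ are $O(\omega)$. So Property 3 gives a constant $C_1$, independent of $\omega$, such that
$$\sqrt{e_{k+1}}\le Ms_{k+1}\|g^{k+1}\|+C_1\sqrt\omega\qquad\text{whenever }s_{k+1}\le D+1.$$
If also $e_{k+1}\ge4C_1^2\omega$, then (3) holds with $2M$.

As long as $e_{k+1}\ge4C_1^2\omega$, we argue by induction. From $s_k\le D$ we get $s_{k+1}\le D+1$, so (4) holds at $k$ with $2M$. Summing (4) up to $k$ restores $s_{k+1}\le D$. During this phase, (5) contracts $e_k$ by a fixed factor independent of $\omega$. Afterwards $e_k<4C_1^2\omega$, by monotonicity. ∎

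## F Proof of Theorem 3

**Step 1: a dual certificate.** Let $Z$ be the set of points near which $h$ is $C^2$, with the points where $h'=0\ne h''$ removed. Its complement is countable.

The functions $1,h',zh'$ are linearly independent on $Z$. Indeed, suppose $(\alpha z+\beta)h'=\delta$ is a nontrivial relation. If $\alpha\ne0$, letting $z\to-\beta/\alpha$ gives $\delta=0$, so $h'=0$ almost everywhere. If $\alpha=0$, then $h'$ is constant. In both cases $h$ is affine and $\varepsilon_*(h)=0$, a contradiction.

Consider the convex sets
$$P=\operatorname{conv}\{\pm(h(z),1,h'(z),zh'(z)):z\in Z\},$$
$$Q=\{(v,0,0,t):v<-\varepsilon,\ t>0\}.$$
Suppose they are disjoint. Then a nonzero linear functional with coefficients $(-c,-\delta,\beta,\alpha)$ has supremum on $P$ at most its infimum on $Q$. This forces $c,\alpha\ge0$ and
$$|ch(z)+\delta-(\alpha z+\beta)h'(z)|\le c\varepsilon\qquad(z\in Z).$$
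If $c>0$, this contradicts $\varepsilon<\varepsilon_*(h)$. If $c=0$, it contradicts linear independence.

So $P$ meets $Q$. Thus there are finitely many points $t_i\in Z$ and nonzero masses $q_i$ with $\sum|q_i|=1$ and
$$\sum q_i=\sum q_ih_i'=0,\qquad\sum q_it_ih_i'>0,\qquad\sum q_ih_i<-\varepsilon.\tag{12}$$
In this appendix $h_i$, $h_i'$ and $h_i''$ denote values at $t_i$.

**Step 2: the dataset.** Choose three points of $Z$ at which the vectors $(1,h',zh')$ are independent. Define $\mu>0$ by $\varepsilon(1+6\mu)=-\sum q_ih_i$. For an integer $m$, add at each of the three points $m$ samples of mass $\mu/m$ and $m$ samples of mass $-\mu/m$.

The four sums in (12) are unchanged. With $A_i=h_i+\varepsilon\operatorname{sign}q_i$, we now have $\sum q_iA_i=0$.

Multiply all masses by the positive factor that makes
$$\sum q_ih_i't_i=\frac1\rho\sum(q_ih_i')^2.$$
This factor has a positive finite limit as $m\to\infty$. So the original masses converge and the added masses tend to zero.

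For $w\ge\sigma+1$, define the data and the point $X^*$ by
$$x_i=t_i-q_ih_i'/\rho,\qquad W_1=1,\qquad W_2=w,\qquad b_1=b_2=0,$$
$$z_1=(t_i),\qquad a_1=(A_i),\qquad z_2=wa_1+\frac q{\rho w},\qquad y=z_2+\frac qw,$$
with loss $R(z)=\frac12\|z-y\|^2$.

Then $\lambda_1=(q_ih_i')$ and $\lambda_2=q/w$. The identities above make the gradients of $R+\phi$ in $W_l$, $b_l$ and $z_2$ vanish. The gradient in $(z_{1,i},a_{1,i})$ is $q_i(h_i',-1)$. Hence $X^*$ is a KKT point for the active constraints
$$\operatorname{sign}(q_i)\,(a_{1,i}-h(z_{1,i}))\le\varepsilon,$$
with strictly positive multipliers $|q_i|$.

We have $F(X^*)>0$ because $\lambda_2\ne0$. On the other hand, for large $w'$, the value $F=0$ is attained at
$$W_1=b_1=0,\quad z_1=0,\quad a_1=h(0)\mathbf 1^T+y/w',\quad W_2=w',\quad b_2=-w'h(0),\quad z_2=y.$$

**Step 3: strict local minimality.** A KKT point with strictly positive multipliers is a strict local minimizer if the Hessian of the Lagrangian is positive definite on the tangent space of the active constraints [20, Theorem 12.6].

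Write $\xi_i=\Delta z_{1,i}$ and $\eta_i=\Delta z_{2,i}$. On the tangent space $\Delta a_{1,i}=h_i'\xi_i$, and the Hessian form is $\sum_iH_i$, where
$$\begin{aligned}
H_i={}&\eta_i^2+\rho(\xi_i-x_i\Delta W_1-\Delta b_1)^2+\rho(\eta_i-wh_i'\xi_i-A_i\Delta W_2-\Delta b_2)^2\\
&-2(q_i/w)h_i'\xi_i\Delta W_2-q_ih_i''\xi_i^2.
\end{aligned}$$
When the four parameter increments vanish, minimizing $H_i$ over $\eta_i$ leaves
$$\Big(\rho+\frac{\rho w^2(h_i')^2}{1+\rho}-q_ih_i''\Big)\xi_i^2 .$$
There are finitely many distinct $t_i$, the masses are bounded, and $h_i'=0$ implies $h_i''=0$. We can therefore fix $w$, independently of $m$, so large that this coefficient is at least $\rho$ for every $i$.

Near $(t_i,A_i)$, the band is one side of a $C^2$ curve with outward normal $q_i(-h_i',1)$. Enlarging $w$, we may also assume that, for all $\tau\ge24\rho w^2$, the unique projection of $(t_i,A_i)+q_i(-h_i',1)/\tau$ onto the band is $(t_i,A_i)$.

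Let $S_i=\min_{\xi_i,\eta_i}H_i$. This is a quadratic form in the four parameter increments. For fixed $(t_i,A_i)$, it depends continuously on $q_i$.

For an added sample, $q_i\to0$ as $m\to\infty$. The limiting form is nonnegative, and it vanishes only when
$$wh_i'(t_i\Delta W_1+\Delta b_1)+(h_i\pm\varepsilon)\Delta W_2+\Delta b_2=0.$$
Using both signs forces $\Delta W_2=0$. Using the three chosen points then forces the other increments to vanish. So the six limiting forms have a positive definite sum $S$.

It follows that $\sum_iS_i=m(S+o(1))+O(1)$, which is positive definite for large $m$. Fix such an $m$. By the Schur complement criterion, $\sum_iH_i$ is positive definite, so $X^*$ is a strict local minimizer.

**Step 4: trapping.** Choose $0<\delta_1\le1$ so that $X^*$ is the unique minimizer of $F$ on the closed ball of radius $\delta_1$ around it. For admissible initial and current points in this ball, $\tau_k$ lies in a compact subset of $[24\rho w^2,\infty)$.

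For those values of $\tau_k$, each subproblem (1) at $X^*$ has the current block as its unique solution. The block steps are bounded, and limits of solutions of (1) solve the limiting subproblem. Hence there is $0<\delta_2<\delta_1$ such that a sweep starting within $\delta_2$ of $X^*$ ends within $\delta_1$ of it.

Let
$$F_1=\min\{F(X):\delta_2\le\|X-X^*\|\le\delta_1\}>F(X^*).$$
Every admissible $X^0$ close enough to $X^*$ satisfies $\|X^0-X^*\|<\delta_2$ and $F(X^0)<F_1$. By Property 1 and induction, all iterates then remain within $\delta_2$ of $X^*$. Therefore $F(X^k)\ge F(X^*)>0$ for every $k$. ∎
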